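# The Optimal Accuracy of Transient Recovery in Bounded-Degree Multi-Agent Networks with Limited Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely agents that exchange $R$ bits per second can follow the trajectory that linear consensus would produce with perfect communication. The agents have relative degree $r$, start in a known bounded set, and communicate over an undirected graph of degree at most $d$. For $d\ge3$ and $R$ above a constant multiple of $d$, we determine the best error that a deterministic protocol can guarantee over all such graphs. The peak error is $\Theta(dR^{-r})$. The error after a sufficiently large time $t$ is $\exp(-\Theta((R^2t/d)^{1/3}))$, so no finite rate gives exponential recovery uniformly in the network. For $d=2$, the power $1/3$ of $t$ becomes $1/2$, up to a logarithm. The lower bounds hold even if the graph and the agent models are known; those for large $t$ use networks that grow with $t$. The upper bounds are attained by one protocol, which broadcasts one bit per sampling period and needs no global information except $d$. For uncertain nonlinear agents with bounded-input-bounded-state zero dynamics and noise-free output measurements, extended state observers give the same upper bounds up to an arbitrarily small additive term.

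## 1. Introduction

In many cooperative tasks the agents must not only reach agreement but also reach it along a designed trajectory. That trajectory is usually designed as if neighbours could exchange real numbers continuously, whereas a digital link carries finitely many bits per second.

Most results on limited data rate concern the final agreement. Carli, Bullo, and Zampieri (2010) and Li, Fu, Xie, and Zhang (2011) obtained exact average consensus by dynamic encoding and decoding. The latter work needs only three quantization levels, with a gain and a scaling function tuned to the size and spectrum of the graph. Yildiz and Scaglione (2008) and Thanou, Kokiopoulou, Pu, and Frossard (2013) reduced the rate by exploiting the correlation between iterates, again with network-dependent designs. More recently, Blanc, Di Luna, and Viglietta (2026) studied the computation of final values with one-bit messages in anonymous networks.

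For a fixed quantization step, Rabani, Sinclair, and Wanka (1998) bounded the distance between rounded and ideal diffusion at all times. Frasca, Carli, Fagnani, and Zampieri (2009) analysed an average-preserving quantized iteration. These bounds depend on the graph and do not tend to zero.

The closest work is Ran and Xie (2021), who asked whether uncertain nonlinear agents with limited data rate can match the transient of a linear counterpart. They used extended state observers (ESOs) for this purpose. However, their counterpart communicates through the same quantizer as the real system. The comparison therefore measures the cost of uncertainty and leaves out the cost of the channel. In addition, their one-bit design requires a sampling period below $2\lambda_2/(\sqrt N\lambda_N^2)$, where $N$ is the number of agents and $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. Its number of bits per second thus grows with $N$.

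Two questions follow. Can the *unquantized* transient be recovered at a rate independent of the network size? If so, how accurately? To our knowledge, matching bounds for this problem have not been given before. Our contributions are as follows.

i) We prove lower bounds for all deterministic protocols of rate $R\ge d$. The peak error is at least $cdR^{-r}$ on any graph of maximum degree $d$. For large $t$, the error after time $t$ is at least $\exp(-C(R^2t/d)^{1/3})$ on sufficiently deep trees of degree $d\ge3$, and at least $\exp(-C\sqrt{Rt})$ on sufficiently long paths.

ii) For $R\ge C_0d$, we construct a one-bit protocol that attains the first two bounds simultaneously, up to the constants, on every graph of degree at most $d$. For $d=2$ it attains the third up to a logarithm in the exponent. It uses neither $N$ nor any eigenvalue.

iii) We extend the protocol to the uncertain output-feedback agents of Ran and Xie (2021). This adds an arbitrarily small error and no communication.

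The power $1/3$ comes from a count. At precision $2^{-b}$, an ideal trajectory on a tree has about $\sqrt{bdt}$ degrees of freedom during $[t,2t]$, and each costs about $b$ bits. Setting $b\sqrt{bdt}=Rt$ gives $b=(R^2t/d)^{1/3}$. The main difficulty is to reach this count causally, while all agents feed their rounding errors back into the network.

## 2. Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $D=\mathrm d/\mathrm dt$, and $\mathrm{sat}$ for the unit saturation. For a polynomial $Q$, $|Q|_1$ is the sum of the absolute values of its coefficients. Positive constants $c,C,C_0,\dots$ depend only on the polynomial $p$ introduced below. The constants $c$ and $C$ may change from line to line, and $C_0$ is taken sufficiently large.

### 2.2 Communication Graph

The $N$ agents are the vertices of a graph $\mathcal G$ with unit weights and Laplacian $\mathcal L$. Each agent can tell its incoming links apart.

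The lower bounds use the following *$d$-tree*. Agent $0$, at level $0$, has one neighbour, at level $1$. Every agent at a positive level other than the last has $d-1$ children. The number of the last level is the depth. A $2$-tree is a path.

### 2.3 Problem Statement

We take the agents in the normal form to which Ran and Xie (2021) reduce their strict-feedback systems:
$$
\dot\varrho_i=A\varrho_i+B\,[F_i(\varrho_i,z_i,\omega_i)+u_i],\qquad \dot z_i=Z_i(\varrho_i,z_i,\omega_i),\qquad y_i=\varrho_{i1}.\tag{1}
$$
Here $(A,B)$ is a chain of $r\ge1$ integrators, and $F_i,Z_i$ are $C^1$.

**Assumption A1.** The disturbance $\omega_i$ is bounded and has a bounded derivative.

**Assumption A2.** The state $z_i(0)$ lies in a fixed compact set. For each $a$ there is $a'$ such that, for all $t$, $\|\varrho_i\|\le a$ on $[0,t]$ implies $\|z_i\|\le a'$ on $[0,t]$.

**Assumption A3.** The graph is undirected and connected, with degrees at most $d$, where $d\ge2$.

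Fix a monic Hurwitz polynomial $p$ of degree $r-1$. Then $s_i=p(D)y_i$ is a linear function of $\varrho_i$. Initial states lie in
$$
\mathcal X=\{\varrho_i:\ |\varrho_{i1}|,\dots,|\varrho_{i,r-1}|\le1,\ |s_i|\le1\}.
$$
The *ideal trajectory* has the same initial states as (1) and obeys
$$
\dot s^\star=-\mathcal Ls^\star,\qquad p(D)y_i^\star=s_i^\star.\tag{2}
$$
This is the linear counterpart of Ran and Xie (2021) with sampling and quantization removed. Its outputs converge to a common value.

For $r\ge2$, the impulse response $h$ of $1/p$ decays exponentially, and $h(t)\sim t^{r-2}/(r-2)!$ as $t\to0$. Hence, for every $r\ge1$, the solution of $p(D)y=s$ with zero initial conditions satisfies
$$
|y(t)|\le C\min\{1,t^{r-1}\}\sup_{[0,t]}|s|.\tag{3}
$$

In a *protocol*, each agent's input and messages are deterministic causal functions of its own measurements and received messages, and the closed loop is well posed. The protocol has *rate $R$* if, for each $t$, the record received over a directed link during $[0,t]$ can take at most $2^{Rt}$ values. Timing and silence count as part of the record. In a *one-bit protocol* of rate $R$, each agent broadcasts a binary symbol at the times $1/R,2/R,\dots$

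For a given graph and protocol, the *recovery error* is
$$
E(t)=\sup\{|y_i(t')-y_i^\star(t')|:\ t'\ge t,\ 1\le i\le N,\ \varrho(0)\in\mathcal X^N\}.
$$
In particular, $E(0)$ is the peak error.

## 3. Limits of Recovery

We shall prescribe the ideal output of agent $0$ in a $d$-tree and solve (2) outwards, level by level. The same idea is used in motion planning for the heat equation (Laroche, Martin, & Rouchon, 2000). We then count trajectories by a volume argument, as in Kolmogorov and Tikhomirov (1959).

Define polynomials by
$$
\phi_0=1,\qquad\phi_1=1+\lambda,\qquad (d-1)\phi_{l+1}=(d+\lambda)\phi_l-\phi_{l-1}.\tag{4}
$$

**Lemma 1.** *Let $g=\sqrt\Omega$ if $d=2$. If $d\ge3$, assume $\Omega\le d/30$ and let $g=C_1\Omega^2/d^2$, with a suitable absolute constant $C_1$. Then, for real $|\nu|\le\Omega$,*
$$
|\phi_l(\mathrm i\nu)|\le C(1+\Omega)e^{gl},\qquad l\ge0 .
$$

**Proof.** Let $d=2$. Writing (4) as $\phi_{l+1}-\phi_l=\phi_l-\phi_{l-1}+\lambda\phi_l$ shows that $\phi_l$ has nonnegative coefficients. Choose $\alpha\ge0$ with $2\cosh\alpha-2=\Omega$, so that $\alpha\le\sqrt\Omega$. Then
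$$
|\phi_l(\mathrm i\nu)|\le\phi_l(\Omega)=\frac{\cosh((l+\frac12)\alpha)}{\cosh(\alpha/2)}\le e^{\alpha l}.
$$

Let $d\ge3$, $a=1/(d-1)\le\frac12$ and $\zeta=\lambda/(d-1)$. The characteristic equation of (4) is $\mu^2-(1+a+\zeta)\mu+a=0$. On the disc $|\zeta|\le1/20$, which covers $|\lambda|\le d/30$, its discriminant $(1-a)^2+2(1+a)\zeta+\zeta^2$ has real part above $0.09$.

The roots $\mu_\pm(\zeta)$ are therefore analytic, real for real $\zeta$, bounded by $2$, and at least $0.3$ apart. At $\zeta=0$ they equal $1$ and $a$. For imaginary $\zeta$,
$$
|\mu_\pm(\zeta)|^2=\mu_\pm(\zeta)\mu_\pm(-\zeta)\le1+C|\zeta|^2,
$$
because the middle expression is an even analytic function bounded by $4$ on the disc. Finally, $\phi_l$ is a combination of $\mu_+^l$ and $\mu_-^l$ with coefficients of size at most $C(1+\Omega)$. ∎

**Theorem 1.** *Let $R\ge d$. The following bounds hold for every protocol of rate $R$, even if each agent knows the graph, the models, and its own full state.*

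*(a) If the graph has maximum degree $d$, then $E(0)\ge c\,dR^{-r}$.*

*(b) If $d\ge3$, $t\ge C_0(1+R/d^2)$, and the graph is a $d$-tree of depth at least $C_0dt$, then*
$$E(t)\ge\exp\big(-C(R^2t/d)^{1/3}\big).$$

*(c) If $d=2$, $t\ge C_0R$, and the graph is a path with at least $C_0R^{1/4}t^{3/4}$ agents, then $E(t)\ge\exp(-C\sqrt{Rt})$.*

**Proof.** Fix the disturbances and all $z_i(0)$.

For (a), let an agent $i$ of degree $d$ start at $0$, and let all others start at $(0,\dots,0,a)$ with $a=\pm1$. Then $\dot s_i^\star(0)=ad$ and $|\ddot s_i^\star|\le4d^2$. Hence $as_i^\star(t)\ge dt/2$ for $t\le1/(4d)$. For a small constant $c_1<1$ and $t=c_1/R$, the behaviour of $h$ near zero gives $ay_i^\star(t)\ge cdt^r$; for $r=1$ this is immediate. Since $2^{Rt}<2$, agent $i$ has received the same records for both signs. It therefore has the same output, which proves (a).

For (b) put $b=(R^2t/d)^{1/3}$, and for (c) put $b=\sqrt{Rt}$. In both cases let
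$$
n=\lceil Rt/b\rceil,\qquad\Omega=2\pi n/t,
$$
and take $g$ from Lemma 1. Set $\kappa=1$ in (b) and $\kappa=2g$ in (c). In Step 4 we check that Lemma 1 applies, that $n\ge r$ and $2g\le\kappa\le1$, and that the depth exceeds the integer $H\ge1$ chosen in Step 3.

*Step 1: a family of initial states.* Let $V$ be the space of real trigonometric polynomials $f$ of period $t$ and degree at most $n$ with $f(0)=\dots=f^{(r-1)}(0)=0$. Give $V$ the supremum norm. Its dimension is at least $2n+1-r\ge n$.

For $f\in V$ put $w_l=\phi_l(D)p(D)f$. Each Fourier coefficient of $f$ is at most $\|f\|$ in modulus. Lemma 1 therefore gives $|w_l|\le\Gamma\|f\|$ for $l\le H+1$, where
$$
\Gamma=\Gamma_0e^{g(H+1)},\qquad\Gamma_0=Cn(1+\Omega)^r\ge1 .
$$
Suppose $\|f\|\le1/\Gamma$. Start each agent of level $l\le H$ at $(0,\dots,0,w_l(0))$, and all other agents at $0$. These states lie in $\mathcal X$. Agent $0$ starts at $0$ for every $f$.

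*Step 2: the ideal output of agent $0$ is close to $f$.* Let $w$ be the vector equal to $w_l$ on each level $l\le H$ and to zero elsewhere. By (4), $\dot w+\mathcal Lw$ equals $(d-1)w_{H+1}$ on level $H$, equals $-w_H$ on level $H+1$, and vanishes on the other levels.

Let $\psi$ be the vector equal to $\cosh(\kappa l)$ on level $l$. Entrywise,
$$
|\dot w+\mathcal Lw|\le2de^{-\kappa H}\psi,\qquad-\mathcal L\psi\le2d\kappa^2\psi .
$$
In (b), the second inequality holds because adjacent entries of $\psi$ differ by a factor of at most $e$. In (c), it follows from $2\cosh\kappa-2\le2\kappa^2$.

The matrix $e^{-\mathcal Lt'}$ is nonnegative, so $e^{-\mathcal Lt'}\psi\le e^{2d\kappa^2t'}\psi$. Since $s^\star(0)=w(0)$, variation of constants gives $|s_0^\star-w_0|\le\kappa^{-2}e^{4d\kappa^2t-\kappa H}$ on $[0,2t]$. By (3), for some $C_2\ge1$,
$$
\sup_{[0,2t]}|y_0^\star-f|\le\delta_H:=C_2\kappa^{-2}e^{4d\kappa^2t-\kappa H}.\tag{5}
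$$

*Step 3: counting.* Agent $0$ has one link and a fixed initial state. It can therefore produce at most $2^{2Rt}$ output trajectories on $[0,2t]$. If two functions $f$ lead to the same trajectory, they differ by at most $2(E(t)+\delta_H)$ on the full period $[t,2t]$.

Thus the ball of radius $1/\Gamma$ in $V$ is covered by at most $2^{2Rt}$ balls of radius $2(E(t)+\delta_H)$. Comparing volumes gives
$$
2(E(t)+\delta_H)\ge2^{-2Rt/n}/\Gamma\ge4^{-b}/\Gamma .
$$
Now choose
$$
X=4d\kappa^2t+b\ln4+\ln(4C_2\kappa^{-2}\Gamma_0)+1,\qquad H=\lceil2X/\kappa\rceil .
$$
Since $2g\le\kappa\le1$, we have $\kappa H-g(H+1)\ge X-1$, and so $\delta_H\le4^{-b}/(4\Gamma)$. Hence $E(t)\ge4^{-b}/(4\Gamma)$, that is,
$$
\ln(1/E(t))\le b\ln4+\ln(4\Gamma_0)+g(H+1).\tag{6}
$$

*Step 4: the parameters.* In (b), the hypotheses give
$$
b^3\ge dt\ge C_0,\qquad \frac b{dt}=\Big(\frac R{d^2t}\Big)^{2/3}\le C_0^{-2/3},\qquad n=\lceil\sqrt{bdt}\,\rceil .
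$$
Thus $\Omega/d\le4\pi\sqrt{b/(dt)}$ and $g\le Cb/(dt)$. For large $C_0$ we obtain $\Omega\le d/30$, $g\le\frac12$ and $n\ge r$. As $t\ge1$, we also have $\ln\Gamma_0\le C\ln(dt)\le Cb$. It follows that $H+1\le Cdt$ and $g(H+1)\le Cb$.

In (c), for large $C_0$ we have $n=\lceil b\rceil\ge r$ and $\Omega\le4\pi\sqrt{R/t}\le\frac14$, so $\kappa\le1$. Moreover, $\kappa^2t=8\pi n$ and $\kappa^{-2}\le t\le b^2$. Therefore $X\le Cb$ and $g(H+1)\le X+1\le Cb$. Also, $H+2\le C\sqrt{bt}=CR^{1/4}t^{3/4}$.

These constants do not depend on $C_0$, so the depth exceeds $H$ in both cases. The right side of (6) is at most $Cb$. ∎

**Remark 1.** The proofs of (b) and (c) remain valid if all $2Rt$ bits are delivered at time zero by a sender who knows every initial state. The tree has size exponential in $dt$, while the path has size polynomial in $t$. On a fixed graph, the two bounds cover a finite range of times.

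## 4. Recovery Under Full Information

In this section each agent knows its state and the value of $F_i$.

### 4.1 Encoder and Decoder Design

Let $P=I-\mathcal L/(2d)$. Put $\theta=\frac12$ if $d\ge3$ and $\theta=1$ if $d=2$. We begin with a classical smoothing estimate (cf. Foguel & Weiss, 1973).

**Lemma 2.** *Under Assumption A3, for $n\ge1$ and $k\ge0$,*
$$\|(I-P)^nP^k\|\le(\lfloor k/n\rfloor+1)^{-\theta n}.$$

**Proof.** Since $\|P\|=1$, splitting $P^k$ into $n$ factors reduces the claim to $n=1$. For any matrix $W$ with $\|W\|\le1$, unimodality of the binomial coefficients gives
$$
\|2^{-k-1}(I-W)(I+W)^k\|\le2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}.
$$
Taking $W=I-\mathcal L/d$ proves the claim with $\theta=\frac12$.

If $d=2$, the graph is a cycle or a path. On a cycle with shift $U$,
$$
(I-P)P^k=-U^{-k-1}\big[2^{-k-1}(I-U)(I+U)^k\big]^2,
$$
which gives $\theta=1$. The path on $N$ vertices follows by restricting the cycle on $2N$ vertices to vectors invariant under $i\mapsto2N+1-i$. ∎

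The predictor uses a filter introduced by Güntürk (2003) for sigma-delta modulation; see also Deift, Krahmer, and Güntürk (2011). We include a proof of the form needed here.

**Lemma 3.** *For each $m\ge1$ there is a polynomial $Q_m(\lambda)=(1-\lambda)^mG_m(\lambda)$ with $Q_m(0)=1$, $\deg Q_m\le m^2$, $|Q_m|_1\le13$ and $|G_m|_1\le m^m$.*

**Proof.** For $0\le j<m$ let $n_j=1+j^2$ and $\alpha_j=\prod_{i\ne j}n_i/(n_i-n_j)$. Put $Q_m=1-\sum_j\alpha_j\lambda^{n_j}$. By Lagrange interpolation, the functional $f\mapsto f(0)-\sum_j\alpha_jf(n_j)$ vanishes on polynomials of degree below $m$. Hence $(1-\lambda)^m$ divides $Q_m$.

We have $\prod_in_i\le\frac{\sinh\pi}\pi((m-1)!)^2$. The product $\prod_{i\ne j}|i^2-j^2|$ equals $((m-1)!)^2$ for $j=0$. For $j\ge1$ it equals $\frac12(m-1-j)!\,(m-1+j)!$, which is at least $\frac12((m-1)!)^2$. Thus
$$
\sum_j|\alpha_j|\le\frac{\sinh\pi}{\pi}\sum_{j\in\mathbb Z}\frac1{1+j^2}=\cosh\pi<12 .
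$$

The coefficients of $Q_m$ change sign at most $m$ times. Multiplication by $1-\lambda$ adds at least one sign change, as in the proof of Descartes' rule. So $G_m$ has none, and $|G_m|_1=|Q_m^{(m)}(1)|/m!$. The number $Q_m^{(m)}(1)$ is the value of the above functional on any monic polynomial of degree $m$. Using $\prod_j(x-n_j)$ and $n_j\le(j+1)^2$ gives $|G_m|_1=\prod_jn_j/m!\le m!$. ∎

Fix an integer $b\ge1$ and let $\Delta=2^{-b}$. The agents run the iteration of Frasca et al. (2009):
$$
x(k+1)=x(k)-(I-P)\xi(k),\qquad\|x(0)\|\le1,\tag{7}
$$
where $\xi_i(k)$ is a multiple of $\Delta$ nearest to $x_i(k)$. Agent $i$ broadcasts only the residue of the integer $\xi_i(k)/\Delta$ modulo $2^{\ell_k}$, which takes $\ell_k$ bits. Residues are also transmitted in Lu and De Sa (2020). Here they are decoded from the sender's own past.

The next lemma is the core of the construction. It shows that, once $k$ is of order $b^3$, a constant number of bits per step maintains $b$ bits of precision on every graph.

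**Lemma 4.** *Under Assumption A3, $\|x(k)-P^kx(0)\|\le k\Delta$. Moreover, there are word lengths, depending only on $b,k,\theta$, with*
$$
\ell_k=b+4\quad(k<16b),\qquad\ell_k\le9+64\,b^{1+\theta}k^{-\theta}\quad(k\ge16b),\tag{8}
$$
*such that the residue and $\xi_i(0),\dots,\xi_i(k-1)$ determine $\xi_i(k)$. The decoding rule depends only on $b,k,\theta$.*

**Proof.** Let $\delta=\xi-x$, so that $\|\delta(k)\|\le\Delta/2$. Put $J_l=(I-P)P^l$. Extend $\delta$ and $J$ by zero to negative indices. From (7),
$$
\tilde x(k):=x(k)-P^kx(0)=-\sum_{l\ge0}J_l\,\delta(k-1-l).
$$
Since $\|J_l\|\le1$, the first claim follows. For $k<16b$ we also obtain $|\xi_i(k)/\Delta|\le2^b+8b\le5\cdot2^b$, so $b+4$ bits suffice.

Although $\tilde x$ may grow, its second difference is bounded independently of the graph. Indeed, $J_l-2J_{l-1}+J_{l-2}=(I-P)^3P^{l-2}$ for $l\ge2$. By Lemma 2,
$$
\sum_{l\ge0}\|J_l-2J_{l-1}+J_{l-2}\|\le1+3+3\sum_{j\ge1}j^{-3/2}<12 .
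$$
With $S$ denoting the backward shift in $k$, this gives
$$
\|(1-S)^2(\tilde x+\delta)(k)\|\le8\Delta.\tag{9}
$$

Now fix $k\ge16b$ and set
$$
m=\min\Big\{b,\Big\lfloor\tfrac12\big(\tfrac k{4b}\big)^\theta\Big\rfloor\Big\},\qquad\beta=\lceil b/m\rceil,\qquad n=m\beta,\qquad Q=(1-\lambda)^2Q_m^\beta .
$$
Then $1\le m\le k/(8b)$ and $b\le n\le2b$. Hence $\deg Q\le2+mn\le k/2$.

Apply $Q(S)$ to $\xi(k)=P^kx(0)+\tilde x(k)+\delta(k)$. By (9), the last two terms together contribute at most $8\cdot13^\beta\Delta$. For the first term, write $Q=(1-\lambda)^n\cdot(1-\lambda)^2G_m^\beta$. Its contribution is a combination of vectors $(P-I)^nP^{k'}x(0)$ with $k'\ge k/2$, whose coefficients have absolute sum at most $4m^n$. By Lemma 2, its norm is at most
$$
4m^n(2n/k)^{\theta n}\le4\big[m(4b/k)^\theta\big]^n\le4\cdot2^{-n}\le4\Delta .
$$

Therefore $|(Q(S)\xi_i)(k)|\le(8\cdot13^\beta+4)\Delta$. Since $Q(0)=1$, the past values of $\xi_i$ confine the integer $\xi_i(k)/\Delta$ to a known interval of length $16\cdot13^\beta+8<2^{4\beta+5}$. Thus $\ell_k=4\beta+5$ suffices. Finally, $\beta\le1+4b(4b/k)^\theta$, which gives (8). ∎

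### 4.2 Protocol Design and Error Analysis

Define
$$
\Phi(t)=\begin{cases}\min\{(Rt)^{1/2},\ (R^2t/d)^{1/3}\},&d\ge3,\\[2pt] \big(Rt/\ln(e+t)\big)^{1/2},&d=2.\end{cases}
$$
This function is increasing, and $\Phi(4t)\le2\Phi(t)$. For $R\ge d$ it satisfies $\Phi(t)\ge c(Rt)^{1/3}$. For $d\ge3$ and $t\ge R/d^2$ it equals $(R^2t/d)^{1/3}$.

**Theorem 2.** *Suppose Assumptions A1 to A3 hold, $R\ge C_0d$, and each agent knows its state and the value of $F_i$. There is a one-bit protocol of rate $R$, whose design parameters depend only on $d,R,p$, such that*
$$
|y_i(t)-y_i^\star(t)|\le C\,d\,t^re^{-c\Phi(t)}\tag{10}
$$
*for all initial states in $\mathcal X$, all $i$, and all $t\ge0$.*

**Proof.** The agents repeatedly simulate (2) from its initial state, faster than real time and with increasing precision. Restarting discards the earlier rounding errors.

*Step 1: one simulation.* Given $b\ge1$ and $\mu>0$, run (7) from $x(0)=s(0)$ for $K=b+\lceil2\mu\rceil$ steps. Summing (8), each agent sends at most
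$$
C\big(\mu+b^2+b^{3/2}\mu^{1/2}\big)\ \text{ bits if }d\ge3,\qquad C\big(\mu+b^2\ln(e+\mu)\big)\ \text{ bits if }d=2.\tag{11}
$$

Let $Y$ be a Poisson variable of mean $2dt$, so that $e^{-\mathcal Lt}=\mathbb E\,P^Y$. Agent $i$ forms the deterministic function
$$\hat s_i(t)=\mathbb E\,x_i(\min\{Y,K\}).$$
If $2dt\le\mu$, then $\Pr(Y\ge K)\le2^{-K}\mathbb E\,2^Y\le2^{-K}e^\mu\le2^{-b}$. Also, $\mathbb E(Y-K)_+\le2dt\Pr(Y\ge K)$. Lemma 4 and $\|I-P\|\le1$ now give
$$
\|\hat s(t)-s^\star(t)\|\le2^{-b}\,\mathbb EY+\mathbb E(Y-K)_+\le4dt\,2^{-b}.\tag{12}
$$
For $b=0$ we run no iteration and set $\hat s\equiv s(0)$. Then (12) still holds.

*Step 2: the schedule.* For $j\ge-1$ put
$$
t_j=2^{j+1}/R,\qquad\mu_j=8dt_j,\qquad b_j=\lfloor c_0\Phi(t_j)\rfloor,
$$
where $c_0<1$ is a small constant. Then $b_{-1}=0$, so stage $-1$ needs no messages.

Stage $j\ge0$ performs the simulation with parameters $(b_j,\mu_j)$ in the transmission slots $2^j,\dots,2^{j+1}-1$. It sends one bit per slot and pads with zeros. There are $Rt_j/2$ such slots. By (11), they suffice when $C_0$ is large and $c_0$ is small. The result $\hat s_{ij}$ is thus available to agent $i$ before time $t_j$, and (12) holds on $[0,4t_j]$.

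Agent $i$ solves $p(D)v_{ij}=\hat s_{ij}$ with the initial conditions of $y_i$. By (3) and (12),
$$
|v_{ij}(t)-y_i^\star(t)|\le Cdt^r2^{-b_j}\le Cdt^re^{-c\Phi(t)},\qquad0\le t\le4t_j.\tag{13}
$$

*Step 3: the reference and the input.* Fix a smooth function $\varphi:[1,2]\to[0,1]$ equal to $0$ near $1$ and to $1$ near $2$. Set $v_i=v_{i,-1}$ on $[0,t_0]$. For $j\ge0$ set
$$
v_i(t)=(1-\varphi(t/t_j))\,v_{i,j-1}(t)+\varphi(t/t_j)\,v_{ij}(t),\qquad t_j\le t\le t_{j+1}.
$$
This reference is smooth and causally available. Since $t_{j+1}=4t_{j-1}$, (13) applies to both terms. So $|v_i-y_i^\star|$ obeys the bound in (10).

The vector $(v_i,\dots,v_i^{(r-1)})(0)$ equals $\varrho_i(0)$. Hence the input $u_i=-F_i+v_i^{(r)}$ gives $y_i=v_i$.

*Step 4: boundedness.* Stage $j$ has at most $2^j$ steps, and $b_j\ge c2^{j/3}-1$. Lemma 4 therefore bounds $\|x(k)\|$ by one constant for all stages. Differentiating the Poisson weights gives $|D^m\hat s_{ij}|\le C(4d)^m$. Since $p$ is Hurwitz and $t_j\ge1/R$, the functions $v_i,\dots,v_i^{(r+1)}$ are bounded by a constant depending only on $d,R,p$. By Assumption A2, the closed loop exists and is bounded for all time. ∎

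**Remark 2.** For one-bit protocols and $d\ge3$, the condition $R\ge C_0d$ is necessary up to its constant. Suppose $R<d-2$, and take a $d$-tree of depth at least $C_0dt$. Start the levels beyond $Rt$ at $(0,\dots,0,a)$, with $a=\pm1$, and the other levels at $0$. Messages advance one level per period, so agent $0$ cannot learn $a$ by time $t$.

On the other hand, $-\mathcal L$ generates a random walk whose level has drift $d-2$. By the law of large numbers, for some fixed $\alpha<1$, $s_0^\star\to a$ uniformly on $[\alpha t,t]$ as $t\to\infty$. Hence $y_0^\star(t)\to a/p(0)$, and the worst-case error does not tend to zero.

## 5. Recovery Under Output Feedback

Now $F_i$, $Z_i$ and $\omega_i$ are unknown, and agent $i$ measures only $y_i$. We keep the ESO outside the communication loop, so its error never enters the encoder. The local controller is of the type studied by Freidovich and Khalil (2008).

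### 5.1 ESO-Based Protocol Design

Agent $i$ chooses $\varepsilon=\varepsilon_i<1/(rR)$ and applies $u_i=0$ on $[0,r\varepsilon]$. It estimates $\varrho_i(0)$ by forward differences of $y_i(0),y_i(\varepsilon),\dots,y_i((r-1)\varepsilon)$. Let $a_i$ be the Euclidean projection of this estimate onto $\mathcal X$. The references $v_i$ are generated as in Theorem 2, with $a_i$ in place of $\varrho_i(0)$.

Choose $l_1,\dots,l_{r+1}$ so that $\lambda^{r+1}+l_1\lambda^r+\dots+l_{r+1}$ is Hurwitz. Choose a row vector $K_0$ so that $A-BK_0$ is Hurwitz. From time $r\varepsilon$, starting at zero, the agent runs
$$
\begin{aligned}
\dot{\hat\chi}_m&=\hat\chi_{m+1}+l_m\varepsilon^{-m}(y_i-v_i-\hat\chi_1)+\mathbf 1_{\{m=r\}}u_i,\qquad1\le m\le r,\\
\dot{\hat\chi}_{r+1}&=l_{r+1}\varepsilon^{-r-1}(y_i-v_i-\hat\chi_1),\\
u_i&=-M_i\,\mathrm{sat}\big((K_0\hat\chi+\hat\chi_{r+1})/M_i\big),
\end{aligned}\tag{14}
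$$
where $\hat\chi=(\hat\chi_1,\dots,\hat\chi_r)^{\mathrm T}$.

### 5.2 Error Analysis

**Theorem 3.** *Suppose Assumptions A1 to A3 hold, $R\ge C_0d$, and $\sigma>0$. If each $M_i$ is sufficiently large and then each $\varepsilon_i$ is sufficiently small, the above one-bit protocol satisfies*
$$
|y_i(t)-y_i^\star(t)|\le C\,d\,t^re^{-c\Phi(t)}+\sigma
$$
*for all initial states in $\mathcal X$, all $i$, and all $t\ge0$. The requirements on $M_i$ and $\varepsilon_i$ depend only on $\sigma,d,R,p$, the gains in (14), and the dynamics and bounds of agent $i$ itself.*

**Proof.** The constants in $O(\cdot)$ depend only on these local data and $M_i$, and not on $\sigma$. For small $\varepsilon$, $y_i^{(r)}$ is uniformly bounded on $[0,r\varepsilon]$. Hence $\|a_i-\varrho_i(0)\|=O(\varepsilon)$.

Put $\chi=\varrho_i-(v_i,\dots,v_i^{(r-1)})^{\mathrm T}$ and $\chi_{r+1}=F_i-v_i^{(r)}$. Then
$$\dot\chi=A\chi+B(\chi_{r+1}+u_i),$$
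and $\|\chi\|=O(\varepsilon)$ on $[0,r\varepsilon]$.

Consider the maximal interval starting at $0$ on which $\|\chi\|\le1$. By Step 4 of Theorem 2 and Assumptions A1 and A2, $|K_0\chi+\chi_{r+1}|$ is bounded there independently of $M_i$ and $\varepsilon$. Choose $M_i$ to exceed this bound by at least $1$. Since $|u_i|\le M_i$, we also have $\dot\chi_{r+1}=O(1)$.

The scaled errors $\eta_m=\varepsilon^{m-r-1}(\chi_m-\hat\chi_m)$ satisfy
$$
\varepsilon\dot\eta_m=\eta_{m+1}-l_m\eta_1\quad(m\le r),\qquad\varepsilon\dot\eta_{r+1}=-l_{r+1}\eta_1+\varepsilon\dot\chi_{r+1}.
$$
The homogeneous system is stable. Therefore, for some $\gamma>0$,
$$\|\eta(t)\|=O\big(\varepsilon^{-r}e^{-\gamma(t-r\varepsilon)/\varepsilon}+\varepsilon\big).$$
After a time $O(\varepsilon\ln(1/\varepsilon))$, all estimation errors are $O(\varepsilon)$ and the saturation is inactive.

Thus $\dot\chi=(A-BK_0)\chi+Bq$, where $q=O(1)$ until that time and $q=O(\varepsilon)$ afterwards. It follows that $\|\chi\|=O(\varepsilon\ln(1/\varepsilon))$. For small $\varepsilon$ this is below $\frac12$, so the maximal interval is $[0,\infty)$.

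Finally, $\|e^{-\mathcal Lt}\|=1$ and $p$ is Hurwitz. The ideal outputs started from $(a_j)$ and from $(\varrho_j(0))$ therefore differ by at most $C\max_j\|a_j-\varrho_j(0)\|$. Each agent can make its own term in this maximum, and its own tracking error, contribute at most $\sigma/2$. Adding the bound (10) for the reference completes the proof. ∎

**Corollary 1.** *Under the conditions of Theorem 3,*
$$
E(0)\le CdR^{-r}+\sigma,\qquad E(t)\le e^{-c\Phi(t)}+\sigma\quad\text{for }t\ge C_0(1+R/d^2).
$$
*Under full information these bounds hold with $\sigma=0$. Consequently, for $d\ge3$, $R\ge C_0d$ and $t$ in this range, the infimum over protocols of rate $R$ of the worst case over graphs satisfying Assumption A3 is*
$$
\Theta(dR^{-r})\ \text{ for }E(0),\qquad\exp\big(-\Theta((R^2t/d)^{1/3})\big)\ \text{ for }E(t).
$$

**Proof.** Since $\Phi(t)\ge c(Rt)^{1/3}$, we have $t^r\le CR^{-r}\Phi(t)^{3r}$. The right side of (10) is thus at most $CdR^{-r}e^{-c\Phi(t)/2}$, which decreases in $t$. Its prefactor is at most $1$ for large $C_0$. This gives both upper bounds. The last statement follows from Theorem 1 on letting $\sigma\to0$. ∎

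**Remark 3.** For $d\ge3$, Corollary 1 answers two design questions as a tolerance $\epsilon$ tends to zero. The least rate that keeps the error below $\epsilon$ at all times, on all graphs, is $\Theta((d/\epsilon)^{1/r})$. A higher relative degree therefore lowers the order of the required rate. At a fixed rate $R\ge C_0d$, the least time after which the error stays below $\epsilon$ on all graphs is $\Theta(dR^{-2}\ln^3(1/\epsilon))$.

## 6. Example

Place the pendulums of Ran and Xie (2021), which have $r=3$ and no zero dynamics, on a ring with an even number $N$ of agents. Then $\lambda_N=4$ and $\lambda_2\le4\pi^2/N^2$. Their one-bit design calls for more than $2N^{5/2}/\pi^2$ sampling instants per second.

Theorem 3 applies at any fixed $R\ge2C_0$, whatever $N$ is. Up to the observer tolerance $\sigma$, it gives peak error $O(R^{-3})$, and error $\exp(-c\sqrt{Rt/\ln(e+t)})$ for large $t$. By Theorem 1(a), no protocol improves the order of the peak error on this ring. The constants have not been optimized, so this comparison is asymptotic in $N$.

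## 7. Conclusion

For networks of degree at most $d$, with $d\ge3$ and $R\ge C_0d$, the optimal worst-case error in recovering the unquantized consensus transient has peak $\Theta(dR^{-r})$ and tail $\exp(-\Theta((R^2t/d)^{1/3}))$. A single one-bit protocol attains both, and model uncertainty adds an arbitrarily small error without using more bits.

Two gaps remain. For $d=2$, the upper and lower exponents differ by a factor of order $\sqrt{\ln t}$. For times between $1/R$ and $C_0(1+R/d^2)$, we do not claim that (10) is sharp. The protocol also assumes synchronized, error-free links and local memory that grows with time.
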